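\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \textit{#2}}

\title{Spiking oscillations from a center in resonate-and-fire neurons:\\
an energy proof with corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
During the theta rhythm, many neurons fire close to the crest of their membrane
potential oscillation. Makarenkov, Bezaire and Hasselmo proposed a mechanism for
this: in a weakly perturbed linear center with small resets, the cycle tangent to
the firing threshold turns into an asymptotically stable cycle with one spike per
period. Here we derive this bifurcation from a single energy identity, which
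replaces the singular expansions of the original proof. The derivation also shows
that the original hypotheses need correcting, and we give counterexamples. Under
the original assumption that the oscillation gains energy apart from the jump in
the recovery variable, the stable cycle exists for all small perturbations, with
the predicted multiplier, if that jump is negative and an explicit inequality
excludes a second spike on the same crest. It does not exist if the jump is
positive or the inequality is strictly reversed. In the case of equality we do not
decide existence, but prove stability and the multiplier formula whenever the
cycle exists.
\end{abstract}

\section{Introduction}

Intracellular recordings from the hippocampus and entorhinal cortex show spikes
concentrated near the peaks of theta oscillations of the membrane potential
\citep{Harvey,Domnisoru}. A simple setting for this behavior is the
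resonate-and-fire neuron of \citet{Izhikevich}, a planar oscillator that is reset
at a voltage threshold. \citet{Chartrand} used a return map to study the existence
and stability of its spiking cycles, including the case in which a spike adds a
constant to the recovery variable.

A spike at the crest corresponds to a trajectory that is almost tangent to the
threshold. Near such a \emph{grazing} trajectory the return map has a square-root
singularity \citep{Nordmark}. \citet{MBH} considered a grazing cycle that belongs
to a center. Their Theorem~1 states that a small perturbation turns it into a
stable spiking cycle, and gives the limit of the characteristic multiplier. Their
proof, the only one known to us, expands the flow to second order, finds the
spike time with a lemma on singular equations, and then compares the return map
with a truncation by means of an $\eps^{3/4}$ ansatz.

In the present paper we avoid these steps by never solving the threshold equation
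for time. We stop the trajectory when the \emph{recovery variable} takes a
prescribed value, which is a transversal condition, and read off the voltage from
the energy. After rescaling, the return map is a smooth perturbation of
$x\mapsto\sqrt{(x+\bar h)^2+\beta}$. Up to a change of coordinate, this is the
truncated map of \citet{MBH}.

The ideas behind this argument are not new. Locating limit cycles near a center by
the energy gained in one turn goes back to \citet{Pontryagin}, and
\citet{Granados} combined this method with the implicit function theorem for
systems with impacts. Removing the grazing singularity by treating the impact
velocity as an independent variable is the idea of the VIVID function of
\citet{Ghosh}, which \citet{Simpson} used to prove unfolding theorems for forced
impact oscillators. The recovery variable plays the part of that velocity here.

The theorem of \citet{MBH} cannot be proved exactly as printed, because it is false
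on two open sets of parameters (Section~\ref{sec:counter}). We therefore prove it,
for the same model and with the same conclusion, under corrected hypotheses. These
are necessary and sufficient except for one case of equality, in which we still
obtain the whole conclusion whenever the cycle exists. They also admit parameters
that the original hypotheses exclude.

\section{Methods}

We use only smooth dependence of solutions on initial data and parameters, the
implicit function theorem for scalar equations, and concavity. No lemma of
\citet{MBH} is needed.

\subsection{A stable cycle with one spike near the crest}

The membrane potential $v$ and the recovery variable $h$ obey
\begin{gather}
\dot v=\eps m_1v+k_1h+\eps mv^2,\qquad \dot h=k_2v+\eps m_2h,\label{ode}\\
v\to v+\eps\bar v,\qquad h\to h+\sqrt\eps\,\bar h
\qquad\text{when $v$ reaches $v_{th}$.}\label{reset}
\end{gather}
Here $\eps>0$ is small, $m,m_1,m_2,\bar v$ are arbitrary real numbers, and
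\begin{equation}\label{signs}
k_1>0,\qquad k_2<0,\qquad v_{th}>0,\qquad \bar h\ne0.
\end{equation}
The reset, or \emph{impact}, takes place when $v$ reaches $v_{th}$ from below
(see Remark~\ref{rem:below}).

Put $\omega=\sqrt{-k_1k_2}$, $T_0=2\pi/\omega$ and $\kappa=-k_2/k_1>0$. For
$\eps=0$, system \eqref{ode} is a center with first integral $\kappa v^2+h^2$.
The cycle that touches the threshold is
\[
v_0(t)=v_{th}\cos\omega t,\qquad h_0(t)=-\sqrt\kappa\,v_{th}\sin\omega t .
\]
By a \emph{one-impact family} we mean $T_\eps$-periodic solutions
$(v_\eps,h_\eps)$ of \eqref{ode}--\eqref{reset}, given for a set of $\eps>0$
accumulating at $0$, that have exactly one impact per period and satisfy
\[
T_\eps\to T_0,\qquad
\sup_{0<t<T_\eps}\bigl|(v_\eps,h_\eps)(t)-(v_0,h_0)(t)\bigr|\to0
\qquad\text{as }\eps\to0 .
\]
We place the impact at $t=0$. This loses no generality, since the grazing cycle
meets the threshold only at $(v_{th},0)$. As usual, stability and the
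characteristic multiplier refer to the corresponding fixed point of the
Poincar\'e map, which sends the value of $h$ at one impact to its value at the next.

The constants of \citet{MBH} are
\[
a_0=\frac1{k_2v_{th}},\qquad
b_0=\frac{2}{k_1k_2v_{th}}\Bigl(\frac{\pi(m_1+m_2)}{\omega}v_{th}+\bar v\Bigr).
\]
It is more convenient to work with
\begin{gather}
\gamma=2\kappa v_{th}\bar v,\qquad
\beta=-b_0/a_0^2=\gamma+\kappa v_{th}^2(m_1+m_2)T_0,\label{beta}\\
x_0=-\frac{\bar h^2+\beta}{2\bar h},\qquad
y_0=x_0+\bar h=\frac{\bar h^2-\beta}{2\bar h}.\label{xy}
\end{gather}
Thus $b_0<0$ means $\beta>0$. The numbers $x_0$ and $y_0$ will be the limits of
$h/\sqrt\eps$ just before and just after the spike.

\begin{theorem}\label{thm}
Assume \eqref{signs} and $b_0<0$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\bar h<0$ and that
\begin{equation}\label{cond}
\bar v\ge0,\qquad\text{or}\qquad \bar v<0\ \text{ and }\ y_0<\sqrt{-\gamma}.
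\end{equation}
Then \eqref{ode}--\eqref{reset} has a one-impact family defined for all
sufficiently small $\eps>0$. Its cycles are asymptotically stable, and their
characteristic multipliers satisfy
\begin{equation}\label{rho}
\lim_{\eps\to0}\rho_\eps=\rho_0:=
\frac{\bar h^2+b_0/a_0^2}{|\bar h^2-b_0/a_0^2|}\operatorname{sign}(\bar h).
\end{equation}
\item[\rm(ii)] If $\bar h>0$, or if $\bar v<0$ and $y_0>\sqrt{-\gamma}$, there is
no one-impact family.
\item[\rm(iii)] In all cases, including the remaining one where $\bar h<0$,
$\bar v<0$ and $y_0=\sqrt{-\gamma}$, any one-impact family that exists is unique
and asymptotically stable for small $\eps$, and satisfies \eqref{rho}.
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{MBH} asserts the conclusion of (i) with the single hypothesis
\begin{equation}\label{old}
y_0+\bar h<0
\end{equation}
in place of $\bar h<0$ and \eqref{cond}.

Write $\mu=\sqrt\eps$. A spike at the point $(v_{th},\mu x)$ sends the state to
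\begin{equation}\label{init}
\bigl(v_{th}+\mu^2\bar v,\ \mu(x+\bar h)\bigr).
\end{equation}
Let $(V,H)(t,x,\mu)$ be the solution of \eqref{ode}, with $\eps=\mu^2$ and without
resets, that starts from \eqref{init} at $t=0$. It equals $(v_0,h_0)$ when
$\mu=0$. Hence, for bounded $x$ and small $|\mu|$, it is defined on
$0\le t\le 2T_0$ and is smooth in $(t,x,\mu)$. The proof rests on the following
identity, which is verified in the Appendix.

\begin{lemma}\label{lem}
As long as $(V,H)$ is defined,
\begin{equation}\label{energy}
\kappa\,(V^2-v_{th}^2)+H^2=\mu^2\bigl[(x+\bar h)^2+B(t,x,\mu)\bigr],
\end{equation}
where
\begin{equation}\label{B}
B(t,x,\mu)=\gamma+\mu^2\kappa\bar v^2
+2\int_0^t\bigl(\kappa m_1V^2+\kappa mV^3+m_2H^2\bigr)\,ds .
\end{equation}
Moreover, $B(0,x,0)=\gamma$ and $B(T_0,x,0)=\beta$ for every $x$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm}.}
In Steps 1--3 we assume $\bar h<0$, so that $x_0>0$. Step 4 is needed only for
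(ii) and (iii).

\step{1}{Constructing a smooth return map.}
Since $h_0(T_0)=0$ and $\dot h_0(T_0)=k_2v_{th}\ne0$, the implicit function
theorem shows that, for $(x,z,\mu)$ near $(x_0,x_0,0)$, the equation
\[
H(T,x,\mu)=\mu z
\]
has a unique solution $T=T(x,z,\mu)$ near $T_0$. This solution is smooth, and
$T(x,z,0)=T_0$. At time $T$ we have $V>0$. Hence, for $\mu>0$, identity
\eqref{energy} shows that $V=v_{th}$ at time $T$ if and only if
\begin{equation}\label{balance}
z^2=(x+\bar h)^2+B\bigl(T(x,z,\mu),x,\mu\bigr).
\end{equation}
For $\mu=0$ this reads $z^2=(x+\bar h)^2+\beta$, which holds at $z=x=x_0$ by
\eqref{xy}. Since $x_0>0$, equation \eqref{balance} has a unique smooth solution
$z=P(x,\mu)$ near that point, and
\begin{equation}\label{P}
P(x,0)=\sqrt{(x+\bar h)^2+\beta}.
\end{equation}
So the solution starting from \eqref{init} arrives at
$(v_{th},\mu P(x,\mu))$ at a time close to $T_0$.

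\step{2}{Finding the fixed point and its multiplier.}
By \eqref{P} and \eqref{xy}, $P(x_0,0)=x_0$ and
\[
P_x(x_0,0)=\frac{y_0}{x_0}=\frac{\beta-\bar h^2}{\beta+\bar h^2}=\rho_0\in(-1,1).
\]
By the implicit function theorem, $P(\cdot,\mu)$ has a unique fixed point $x_\mu$
near $x_0$, with $x_\mu\to x_0$ and $P_x(x_\mu,\mu)\to\rho_0$. Put
$T_\eps=T(x_\mu,x_\mu,\mu)$, and let $\Gamma_\eps$ be the arc
$(V,H)(t,x_\mu,\mu)$, $0\le t\le T_\eps$. The reset sends the end of this arc to
its beginning. Also $T_\eps\to T_0$, and the arc converges uniformly to
$(v_0,h_0)$.

\step{3}{Deciding whether an earlier impact occurs.}
Let $\delta=T_0/6$. Then $v_0\le v_{th}/2$ on $[\delta,T_0-\delta]$, while
$\ddot v_0\le-\omega^2v_{th}/2$ on $[0,\delta]$ and on $[T_0-\delta,T_0+\delta]$.
So, for $(x,\mu)$ near $(x_0,0)$, we have $V<v_{th}$ on the first interval, and $V$
is strictly concave in $t$ on the other two. At the arrival time $T$ of Step~1,
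\eqref{ode} gives $\dot V=\mu k_1P(x,\mu)+O(\mu^2)>0$. By concavity, $V$ increases
on $[T_0-\delta,T]$. Thus $v_{th}$ is reached from below at $T$, and an earlier
impact can occur only in $(0,\delta]$.

If $\bar v\ge0$, there is no such impact: a concave function with
$V(0)\ge v_{th}$ cannot drop below $v_{th}$ and then return to it.

If $\bar v<0$, there is no such impact exactly when
$M:=\max_{[0,\delta]}V<v_{th}$. Take $x=x_\mu$, and let the maximum be attained at
$s$. Then $s\to0$ as $\mu\to0$, because $v_0$ has its only maximum on $[0,\delta]$
at $0$. By concavity, $s>0$ if and only if $\dot V(0)>0$, and
$\dot V(0)=\mu(k_1y_0+o(1))$. If $s=0$, then $M=V(0)<v_{th}$. If $s>0$, then
$\dot V(s)=0$, so $H(s)=O(\mu^2)$ by \eqref{ode}, and \eqref{energy} gives
\[
\kappa\,(M^2-v_{th}^2)=\mu^2\bigl(y_0^2+\gamma+o(1)\bigr).
\]
Consequently, for small $\mu$:
\begin{itemize}
\item if $y_0<0$, then $s=0$ and $M<v_{th}$;
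\item if $0\le y_0<\sqrt{-\gamma}$, then $M<v_{th}$ whether or not $s=0$;
\item if $y_0>\sqrt{-\gamma}$, then $s>0$ and $M>v_{th}$.
\end{itemize}

Now fix a small $\eps$ for which $\Gamma_\eps$ has no earlier impact. We have just
shown that \eqref{cond} guarantees this. Then $\Gamma_\eps$ is a periodic solution
with one impact per period. Solutions with $x$ near $x_\mu$ have no earlier impact
either: this holds for all of them if $\bar v\ge0$, and $M<v_{th}$ is an open
condition on $x$ if $\bar v<0$. Hence $P(\cdot,\mu)$ is the true Poincar\'e map
near $x_\mu$, in the coordinate $x=h/\mu$. By Step~2, the cycle is asymptotically
stable and $\rho_\eps=P_x(x_\mu,\mu)\to\rho_0$. This proves (i).

\step{4}{Showing that there are no other families.}
Let $\bar h$ have either sign. Consider any one-impact family, with periods
$T_\eps$, and write $h_\eps(0^-)=\mu x$. At $t=T_\eps$, identity \eqref{energy}
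becomes
\[
x^2=(x+\bar h)^2+B,\qquad\text{that is,}\qquad x=-\frac{\bar h^2+B}{2\bar h}.
\]
By \eqref{B} and the uniform convergence to $(v_0,h_0)$, we have $B\to\beta$, and
so $x\to x_0$. The threshold is reached from below, so
$0\le\dot v_\eps(T_\eps^-)/\mu\to k_1x_0$. Since $\beta>0$, this forces
$\bar h<0$. Steps 1 and 2 now apply, and their uniqueness statements show that the
cycle is $\Gamma_\eps$ for small $\eps$. In particular, $\Gamma_\eps$ has no
earlier impact. By Step~3, this rules out the case $\bar v<0$,
$y_0>\sqrt{-\gamma}$, and it gives stability and \eqref{rho}. This proves (ii) and
(iii). \qed

\begin{remark}\label{rem:below}
\citet{MBH} write the firing condition as $v=v_{th}$ and allow $\bar v$ of either
sign. If $\bar v>0$, the cycle must descend through the threshold after each reset,
so a single impact per period is possible only if descending crossings are ignored.
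This is why we require arrival from below. If $\bar v<0$, a solution that starts
below the threshold never exceeds it, and the distinction disappears.
\end{remark}

\section{Results}

\subsection{The range of one spike per oscillation}

The main numerical example of \citet{MBH} has
\[
k_1=0.18,\quad k_2=-1,\quad m_1=0.645,\quad m_2=-0.35,\quad m=0.3,\quad
\bar h=-1,\quad \bar v=-2 .
\]
For these values,
\[
\beta=\tfrac{100}{9}\,v_{th}\,(c\,v_{th}-2),\qquad
c=\frac{0.295\,\pi}{\sqrt{0.18}}\approx2.18442,\qquad
y_0=\frac{\beta-1}2,\qquad \gamma=-\tfrac{200}{9}\,v_{th}.
\]
Their conditions give the range $0.9156<v_{th}<1.035$. The function
$y_0-\sqrt{-\gamma}$ is convex in $v_{th}$, negative at $0$ and at $1.289$, and
positive at $1.29$. Hence Theorem~\ref{thm} gives the stable cycle, for small
$\eps$, for every $v_{th}$ with
\[
0.9156\le v_{th}\le1.289,
\]
and shows that there is no one-impact family for $v_{th}\ge1.29$.

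At the simulated value $v_{th}=1$, we find $\rho_0\approx0.344$,
$y_0\approx0.525$ and $\sqrt{-\gamma}\approx4.714$. Since $y_0>0$, the voltage
continues to rise after the reset, but it peaks below the threshold. Simply
replacing \eqref{old} by $y_0<0$ would therefore lose this example.

\subsubsection{The case of a stable focus}

If $m_1+m_2<0$, the origin is a stable focus of \eqref{ode} for small $\eps>0$. By
\eqref{beta}, the assumption $b_0<0$ then forces $\bar v>0$, so \eqref{cond} holds
automatically. Thus, when $m_1+m_2<0$ and $b_0<0$, rest and stable spiking coexist
for every $\bar h<0$ and all sufficiently small $\eps>0$.

\subsection{Counterexamples to the original hypotheses}\label{sec:counter}

Take
\[
k_1=v_{th}=1,\qquad k_2=\bar v=-1,\qquad m_1+m_2=\frac{23}{2\pi},
\]
with any $m$. Then $\gamma=-2$, $\beta=21$ and $b_0=-21<0$. Since $\bar v<0$, the
convention of Remark~\ref{rem:below} plays no role. Both examples below involve
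only strict inequalities, so they persist under small changes of the parameters.

\subsubsection{The case of a positive jump}

For $\bar h=1$ we have $y_0=-10$, so \eqref{old} holds. By Theorem~\ref{thm}(ii),
there is no one-impact family. The reason is that the flow and the reset together
can only add energy, so the balance cannot close. The truncated map of \citet{MBH}
simplifies to $h\mapsto\sqrt{h^2+\beta\eps}+\sqrt\eps\,\bar h$, which has no fixed
point for $\bar h>0$. The value found in their Step~3 then solves only the squared
fixed point equation.

\subsubsection{The case of repeated impacts}

For $\bar h=-3$ we have $y_0=2$, so \eqref{old} holds again. But
$y_0>\sqrt2=\sqrt{-\gamma}$, so there is no one-impact family: the only candidate,
$\Gamma_\eps$, reaches the threshold a second time on the same crest. Step~6 of
\citet{MBH} takes the limit of $\dot v_\eps(0^+)/\sqrt\eps$ to be
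$k_1(y_0+\bar h)$, which counts the jump twice. The correct limit is $k_1y_0$.

\section{Discussion}

The energy balance explains each hypothesis of Theorem~\ref{thm}. To leading order,
the flow and the voltage reset add $\eps\beta$ to $\kappa v^2+h^2$ in one turn. The
jump in $h$ adds $\eps(2\bar hx+\bar h^2)$. With $\beta>0$ and a spike on the rising
phase ($x>0$), the two can cancel only if $\bar h<0$. In that case a trajectory with
more energy reaches the threshold at a larger $x$ and loses more at the reset. This
feedback gives the multiplier $y_0/x_0$. Condition \eqref{cond} says that the reset
does not leave the neuron able to fire again on the same crest.

The quadratic term $\eps mv^2$ drops out because $\cos^3\omega t$ has mean zero. No
variational equation has to be solved, and no remainder has to be estimated,
because the rescaled return map is smooth in $\sqrt\eps$ up to and including
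$\eps=0$.

One question is left open. In the boundary case $\bar h<0$, $\bar v<0$,
$y_0=\sqrt{-\gamma}$, the cycle exists for a given small $\eps$ exactly when the arc
$\Gamma_\eps$ satisfies $M<v_{th}$. We have not turned this test into an explicit
condition on the parameters.

\appendix
\section{Proof of the lemma}

\noindent\textbf{Proof of Lemma~\ref{lem}.}
Since $\kappa k_1+k_2=0$, system \eqref{ode} gives
\[
\frac{d}{dt}\bigl(\kappa V^2+H^2\bigr)
=2\mu^2\bigl(\kappa m_1V^2+\kappa mV^3+m_2H^2\bigr).
\]
By \eqref{init}, the left side of \eqref{energy} equals
$\mu^2[(x+\bar h)^2+\gamma+\mu^2\kappa\bar v^2]$ at $t=0$. Integrating yields
\eqref{energy}. Clearly $B(0,x,0)=\gamma$. For $\mu=0$ we have $(V,H)=(v_0,h_0)$,
and the means of $\kappa v_0^2$, $v_0^3$ and $h_0^2$ over a period are
$\kappa v_{th}^2/2$, $0$ and $\kappa v_{th}^2/2$. Hence
$B(T_0,x,0)=\gamma+\kappa v_{th}^2(m_1+m_2)T_0=\beta$. \qed

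\end{document}
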